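# Convergence of Smoothed Distribution Functions and Lorenz Curves in Every Admissible Norm, under Smoothness Conditions that Allow Thick Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a separable Banach space of locally integrable functions admissible if it contains the paths of the Gaussian limit process. We construct one estimator of a distribution function, free of tuning parameters, that satisfies Donsker's theorem in every admissible space and over every pregaussian class, bounded or not. Sampling is i.i.d., and the log quantile density must have bounded local oscillation on the logit scale and half a derivative in mean square. This allows Pareto tails, unknown end points and jumps of the density. No estimator can lower the exponent one half, and no nonrandom kernel of bounded mass attains it. The generalized Lorenz curve has a different threshold. For distributions with regular tails, even with infinite mean, it can be estimated in every admissible norm, whatever the unit of income, if and only if the density has a locally square integrable derivative.

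## 1 Introduction

This paper studies the choice of norm in the functional delta method, for distributions whose density is not bounded away from zero. A strong norm makes a functional differentiable, but may destroy the convergence of the estimator. Kanaya and Bhattacharya (2017) met this conflict for the Lorenz curve under thick tails. They smoothed the distribution function and required differentiability only along perturbations that behave like their estimator, obtaining a limit in $L^1$. We ask whether smoothing can remove the conflict for all norms at once. The one unavoidable restriction is that the space contain the Gaussian limit, and we call such a space admissible.

We give two answers for i.i.d. samples. First, a single data-driven distribution function converges in every admissible space (Theorem 2). The condition is that the log quantile density have bounded local oscillation on the logit scale and half a derivative in mean square. Pareto tails and jumps of the density lie exactly on this borderline. Below it no estimator works in general, and on it no linear smoother with a nonrandom kernel of bounded mass works (Theorem 4). Our estimator is nonlinear: it smooths most where the observations happen to be crowded.

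Second, we treat the generalized Lorenz curve. Among distributions with regular tails, we find exactly those for which it can be estimated in every admissible norm, whatever the unit of income: the density must have one locally square integrable derivative (Theorem 3). No moment is needed. Thus the Lorenz curve, although smoother than the distribution function, demands more of the density.

Smoothed empirical processes over Donsker classes were studied by Yukich (1992) and van der Vaart (1994). The discovery that smoothing can reach classes that are only pregaussian is due to Radulović and Wegkamp (2000), who used histograms and Lipschitz densities bounded away from zero. Giné and Nickl (2008) and Radulović and Wegkamp (2009) developed it for kernel and series estimators, and these are the closest results to Theorem 2. Mendelson and Zinn (2006) cover all pregaussian classes by a truncation that depends on the class and on the population. Bartl and Mendelson (2026) obtain Gaussian error bounds with an estimator built for each class, given approximate $L^2$ distances and an equivalence of moments. Our estimator depends on neither the class nor the population, but it needs smoothness. The exponent one half is also the borderline for equivalence with Gaussian white noise, which holds above it for densities bounded away from zero (Nussbaum, 1996) and fails at it (Brown and Zhang, 1998).

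The limit theory of the empirical Lorenz curve goes back to Goldie (1977). Beare and Kaji (2026) give exact conditions for three norms, without smoothness. Theorem 3 covers all admissible norms and identifies the smoothness that this costs. Our assumptions are not nested with those of Kanaya and Bhattacharya.

Section 2 gives two high-level conditions for convergence in every admissible norm. Section 3 constructs the estimators and states the main results. Proofs are in the Appendix.

## 2 Weak convergence in every admissible norm

Let $X_1,\dots,X_n$ be i.i.d. with distribution function $F$, law $P$ and empirical measure $P_n$. We suppose throughout that $Q=F^{-1}$ is locally absolutely continuous on $(0,1)$, with a derivative $q$ that is bounded and bounded away from zero on compact subsets. The density $f$ then satisfies $f(Q(u))=1/q(u)$. Put $\ell=\log q$. For $X_i\ge0$, the generalized Lorenz curve is $\alpha(p)=\int_0^pQ$. The Lorenz curve is $L=\alpha/\mu$ when the mean $\mu$ is finite.

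Let $H=L^2(0,1)$, with norm $\|\cdot\|$, and let $H_0$ be its mean zero subspace. For $z\in H_0$ define

$$A_Fz(x)=\int_0^{F(x)}z,\qquad A_Qz(u)=q(u)\int_0^uz,\qquad A_\alpha z(p)=\int_0^pA_Qz .$$

If the variance is finite, define also $A_Lz=\{A_\alpha z-L\cdot A_\alpha z(1)\}/\mu$. Replacing $\int_0^uz$ by a Brownian bridge $B(u)$ gives the usual Gaussian limits $\Gamma_F=B\circ F$, $\Gamma_Q$, $\Gamma_\alpha$ and $\Gamma_L$.

A separable Banach space $\mathbb B$ is **admissible** for one of these processes if it is continuously embedded in $L^1_{\rm loc}$ and contains the process almost surely. The domain is $\mathbb R$ for $\Gamma_F$ and $(0,1)$ otherwise.

Let $G_P$ be the centered Gaussian process on $L^2(P)$ with covariance $\mathrm{Cov}_P$. A class $\mathcal G\subset L^2(P)$ is **pregaussian** if $G_P$ has a version on $\mathcal G$ with bounded paths that are uniformly continuous for the standard deviation semimetric. No envelope is assumed. We write $\|\cdot\|_{\mathcal G}$ for the supremum norm over $\mathcal G$.

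Let $W$ be white noise on $H$. For $T\subset H$, put $\|z\|_T=\sup_{g\in T}|\langle z,g\rangle|$ and $w(T)=E\sup_{g\in T}|W(g)|$, the latter over a countable dense subset. We consider two conditions on random elements $Z_n$ of $H$.

**C.1** $\|Z_n\|_{T_n}=O_p(1)$ for every sequence of nonrandom sets with $w(T_n)\le1$.

**C.2** $Z_n\in H_0$, and $\langle Z_n,g\rangle\Rightarrow N(0,\|g\|^2)$ for every $g\in H_0$.

**Theorem 1** *Suppose that C.1 and C.2 hold. For each operator $A$ above, $AZ_n$ converges weakly to the corresponding $\Gamma$ in every admissible space. Moreover, $g\mapsto\langle Z_n,g\circ Q\rangle$ converges weakly to $G_P$ in $\ell^\infty(\mathcal G)$ for every pregaussian $\mathcal G$.*

This reduction uses standard Gaussian theory. The substance of the paper is the verification of C.1.

## 3 Construction of the estimators

Write $N=n+1$, take $n\ge30$, and let $X_{(1)}<\dots<X_{(n)}$ be the order statistics.

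### 3.1 The distribution function

**Assumption 1** *For some $M<\infty$,*

*i) $|\ell(u)-\ell(u')|\le M$ whenever $|\operatorname{logit}u-\operatorname{logit}u'|\le1$;*

*ii) $\int_h^{1-2h}\{\ell(u+h)-\ell(u)\}^2du\le Mh$ for $0<h<1/3$.*

The assumption holds if $|\ell'(u)|\le C/\{u(1-u)\}$. This is the condition $\sup F(1-F)|f'|/f^2<\infty$ of Csörgő and Révész (1978), and it covers Pareto laws of every index and lognormal, gamma and beta laws. One may add to $\ell$ any function that has bounded variation or is Hölder continuous of order $1/2$. A Pareto tail and a jump each contribute a term of exact order $h$ to ii).

The estimator is built in three steps.

1. Call the order statistics of ranks $2^j$ and $N-2^j$, for $1\le2^j\le N/3$, *knots*. The open intervals between consecutive knots are *blocks*. Let $n'=n-O(\log n)$ be the number of observations that are not knots.

2. Bisect repeatedly each block $J_0$ that contains $m\ge1$ observations. For a resulting dyadic interval $J$, let $\nu(J)$ be its number of observations, and put $m(J)=m|J|/|J_0|$. Given $\lambda>1$, call $J$ *crowded* if $\nu(J)>\lambda m(J)$. The maximal crowded intervals are *cells*. They are disjoint and cover the $m$ observations.

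3. Let $\hat P$ spread the mass $\nu(J)/n'$ uniformly over each cell $J$, and let $\hat F$ be its distribution function.

The second step is the stopping rule of Calderón and Zygmund (1952), applied to the empirical measure. To choose $\lambda$, put $k=\lceil n^{1/3}\rceil$ and $D_i=X_{(i+k)}-X_{(i)}$ for $k\le i\le N-2k$. We use

$$\hat\lambda=\Big\lceil4\max\{D_i/D_j:\ |\operatorname{logit}(i/N)-\operatorname{logit}(j/N)|\le5\}\Big\rceil .$$

**Theorem 2** *Suppose that Assumption 1 holds. Then:*

*i) $\sqrt n(\hat F-F)\Rightarrow B\circ F$ in every admissible space, and $\sqrt n(\hat P-P)\Rightarrow G_P$ in $\ell^\infty(\mathcal G)$ for every pregaussian class $\mathcal G$.*

*ii) $\sqrt n(\hat P-P_n)g\to0$ in probability for each $g\in L^2(P)$. For any nonrandom classes $\mathcal G_n\subset L^2(P)$,*
$$\sqrt n\,\|\hat P-P\|_{\mathcal G_n}=O_p\big(E\|G_P\|_{\mathcal G_n}\big).$$

*iii) If $B$ is independent of the data, the conditional law of $B\circ\hat F$ converges weakly in probability to that of $B\circ F$, in every admissible space.*

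Hence the delta method applies to any functional that is Hadamard differentiable at $F$ in some admissible norm. Part iii) allows critical values to be simulated. Examples of admissible spaces are the separable Hölder spaces of order $\beta<1/2$ for the distance $|F(x)-F(y)|$, to which the empirical process does not even belong.

The density $\hat f$ of $\hat F$ is not consistent, since it vanishes on most of each block. It does satisfy $\sup\hat f/f=O_p(1)$. The smoothing is also harmless for the supremum norm if Assumption 1 fails. For any sample without ties, $\hat F$ is uniformly within $O(n^{-2/3})$ of the empirical distribution function (see the end of A.2).

### 3.2 The Lorenz curve

Now let $X_i\ge0$, and write $v=v(u)=\min(u,1-u)$.

**Assumption 2 (regular tails)** *i) Near $0$ and near $1$, $\ell$ is twice continuously differentiable, with $|\ell'|\le M/v$ and $|\ell''|\le M/v^2$.*

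*ii) $\liminf_{u\to1}(1-u)\ell'(u)>1/2$.*

*iii) Either $\limsup_{u\to0}u\ell'(u)<-1/2$, or $Q(0+)=0$ and $\liminf_{u\to0}u\ell'(u)>-1$.*

This covers lognormal and Weibull laws. It also covers Pareto laws of every index, with income measured from its known minimum.

Let $\hat Q$ interpolate linearly the points $(r/N,X_{(r)})$ for the ranks

$$r=\lfloor j^{3/2}\rfloor\quad\text{and}\quad r=N-\lfloor j^{3/2}\rfloor,\qquad j\ge1,\ \ (j+1)^{3/2}\le N/2 .$$

Interpolation of selected order statistics is classical (Van Ryzin, 1973). The exponent $3/2$ balances two remainders in the tails. Set $\hat Q=X_{(n)}$ on $(n/N,1)$. On $(0,1/N)$ set

$$\hat Q(u)=\{X_{(1)}+D\log(Nu)\}_+,\qquad D=X_{(2)}-X_{(1)} .$$

Define $\hat\alpha(p)=\int_0^p\hat Q$ and $\hat L=\hat\alpha/\hat\alpha(1)$.

**Theorem 3** *Under Assumption 2, the following are equivalent.*

*a) $\ell$ has a locally square integrable weak derivative on $(0,1)$. Equivalently, $f$ has one on the interior of its support.*

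*b) $\sqrt n(\hat\alpha-\alpha)\Rightarrow\Gamma_\alpha$ in every admissible space.*

*c) Some estimator $\tilde\alpha_n$ has the following property. For every admissible $\mathbb B$ and every $\theta>0$, when the data are $\theta X_1,\dots,\theta X_n$, the error $\tilde\alpha_n-\theta\alpha$ lies in $\mathbb B$ with probability tending to one.*

*Under a), $\sqrt n(\hat Q-Q)\Rightarrow\Gamma_Q$ in every admissible space. If the variance is also finite, the same holds for $\sqrt n(\hat L-L)$ and $\Gamma_L$.*

The implication from c) to a) does not use Assumption 2. It shows that a single jump of the density inside its support, which Theorem 2 allows, rules out the corresponding result for $\alpha$.

### 3.3 Sharpness of Assumption 1

Let $\omega$ be concave and increasing with $\omega(0)=0$. Let $\mathcal F_\omega$ consist of the densities on $[0,1]$ with $1/2\le f\le3/2$ and $|f(x)-f(y)|\le\omega(|x-y|)$. If $\omega(h)=O(\sqrt h)$, Theorem 2 applies to all of them.

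An estimator $\tilde P_n$ is here any data-dependent finite signed measure, possibly randomized. It **fails** on $\mathcal F_\omega$ if $\sqrt n\|\tilde P_n-P\|_{\mathcal G}$ is not $O_p(1)$ for some $f\in\mathcal F_\omega$ and some pregaussian $\mathcal G$. It is a **linear smoother** if $\tilde P_n=n^{-1}\sum_iK_n(X_i,\cdot)$, where the $K_n$ are nonrandom signed kernels of uniformly bounded total variation.

**Theorem 4** *i) If $\limsup_{h\to0}\omega(h)^2/h=\infty$, every estimator fails on $\mathcal F_\omega$.*

*ii) If $\limsup_{h\to0}\omega(h)^2\log(1/h)/h=\infty$, in particular if $\omega(h)=\sqrt h$, every linear smoother fails on $\mathcal F_\omega$.*

Part ii) does not assume a convolution form, so it includes boundary and asymmetric kernels of bounded mass.

## A Appendix

Constants $c,C$ do not depend on $n$ and may change from line to line. We put $U_i=F(X_i)$ and use the representation $U_{(r)}=S_r/S_N$, where the $S_r$ are partial sums of independent standard exponentials.

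### A.1 Proof of Theorem 1

We use the following facts (Bogachev, 1998, Chapter 3). The process $\Gamma$ is a Gaussian Borel element of any admissible $\mathbb B$. Its Cameron–Martin space $A(H_0)$ does not depend on the ambient space, and $A:H_0\to\mathbb B$ is bounded. For an orthonormal basis $(e_k)$ of $H_0$ and independent standard normals $\zeta_k$, the series $\sum\zeta_kAe_k$ converges in $L^1(\mathbb B)$ to a copy of $\Gamma$.

Let $\Pi_K$ project on $e_1,\dots,e_K$, and put $T_K=\{(I-\Pi_K)A^*\phi:\|\phi\|_{\mathbb B^*}\le1\}$. Then

$$\|A(I-\Pi_K)Z_n\|_{\mathbb B}=\|Z_n\|_{T_K},\qquad w(T_K)\le E\Big\|\sum_{k>K}\zeta_kAe_k\Big\|_{\mathbb B}\to0 .$$

By C.1, the left side tends to zero in probability along every sequence $K_n\to\infty$. By C.2, $A\Pi_KZ_n\Rightarrow\sum_{k\le K}\zeta_kAe_k$ for fixed $K$. This proves the first assertion.

A pregaussian class is totally bounded. Let $T^\delta$ be the set of its centered differences with standard deviation at most $\delta$, composed with $Q$. Uniform continuity of $G_P$ and dominated convergence give $w(T^\delta)\to0$ as $\delta\to0$. Thus C.1 gives asymptotic equicontinuity, and C.2 gives the finite dimensional limits. ■

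Condition C.1 is preserved by finite sums and by $O_p(1)$ scalar factors. We verify it by the next lemma.

**Lemma 1** *Each of the following implies C.1.*

*a) $\|Z_n\|=O_p(1)$.*

*b) For each $\varepsilon>0$ there are $C$, $\sigma$-fields $\mathcal A_n$, and events in $\mathcal A_n$ of probability at least $1-\varepsilon$ for large $n$, on which $E[e^{\langle Z_n,g\rangle}\mid\mathcal A_n]\le e^{C\|g\|^2}$ for all $g\in H$.*

*c) $Z_n=\sum_l\xi_le_l$, where the $e_l$ are nonrandom and orthonormal, $\xi_l=(Y_l-d_l)/\sqrt{d_l}$, the $Y_l$ are independent Gamma$(d_l)$ with $d_l\ge1$, and $\sum_ld_l^{-3}=O(1)$.*

**Proof.** Part a) follows from $\sup_{g\in T}\|g\|\le\sqrt{\pi/2}\,w(T)$.

The majorizing measure theorem (Talagrand, 1987) implies that $E\|Z\|_T\le C'w(T)$ whenever $Ee^{\langle Z,g\rangle}\le e^{C\|g\|^2}$ for all $g$, with $C'$ depending only on $C$. Applied conditionally, it gives b).

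For c), Bernstein's inequality shows that $\xi_l1\{|\xi_l|\le\sqrt{d_l}\}$, once centered, is subgaussian with an absolute constant. The corresponding sum satisfies b). The rest has expected squared norm at most $\sum_lE\xi_l^8/d_l^3=O(1)$, so it satisfies a). ■

### A.2 Proof of Theorem 2

**Step 1: reduction to a fixed $\lambda$.** Let $\kappa\in[1,e^{4M}]$ be the essential supremum of $q(u)/q(u')$ over pairs at logit distance at most $4$.

By Bernstein's inequality, $U_{(i+k)}-U_{(i)}=(k/N)(1+o_p(1))$ uniformly in $i$. By the strong law for the forward and reversed sums, $\operatorname{logit}U_{(i)}-\operatorname{logit}(i/N)=o_p(1)$ uniformly in $k\le i\le N-k$. Hence $D_i$ is $(k/N)(1+o_p(1))$ times the average of $q$ over $[U_{(i)},U_{(i+k)}]$. Assumption 1 i) gives $\hat\lambda\le C$ with probability tending to one.

By Lebesgue's differentiation theorem, there are two fixed intervals, whose union has logit diameter below $4.5$, on which the averages of $q$ have ratio above $0.9\kappa$. Each is tiled, up to length $o_p(1)$, by intervals $[U_{(i)},U_{(i+k)}]$. Taking the tile with the largest average in the first and the smallest in the second gives $\Pr(\hat\lambda\ge3\kappa)\to1$.

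For a given $\lambda$, define three densities on $(0,1)$:

$$\hat\rho=\sum_{\text{cells}}\frac{\nu(J)}{n'}\frac{q\,1_{F(J)}}{|J|},\qquad\tilde\rho=\sum_{\text{cells}}\frac{\nu(J)}{n'}\frac{1_{F(J)}}{|F(J)|},\qquad\bar\rho=\sum_{\text{blocks}}\frac{\nu(J_0)}{n'}\frac{1_{F(J_0)}}{|F(J_0)|}.$$

The first is the density of the image of $\hat P$ under $F$. With $Z_n=\sqrt n(\hat\rho-1)$, we have $\sqrt n(\hat F-F)=A_FZ_n$. We shall prove C.1 together with

$$\|\hat\rho\|_\infty=O_p(1),\qquad\langle\hat\rho,g\rangle=\frac1n\sum_ig(U_i)+o_p(n^{-1/2})\quad(g\in H).\tag{1}$$

With probability tending to one, $\hat\lambda$ is one of finitely many integers in $[3\kappa,C]$. It therefore suffices to prove these claims for a fixed $\lambda\ge3\kappa$.

**Step 2: the knots.** Let $I_l$ be the image under $F$ of block $l$, and let $d_l$ be the difference of its end ranks. The block has $d_l-1$ observations, and $|I_l|=Y_l/S_N$ with independent Gamma$(d_l)$ variables $Y_l$. The $d_l$ grow geometrically from both ends, so $\sum_ld_l^{-a}=O(1)$ for each $a>0$. Let $I_l^0$ be the interval with end points $r/N$ in place of $U_{(r)}$. Its logit length is at most $2\log5<4$.

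Fix $\varepsilon>0$. By Chebyshev's inequality and the strong law, there are a constant $C$ and an event, determined by the knots and of probability at least $1-\varepsilon$ for large $n$, on which:

- $d_l/(Cn)\le|I_l|\le Cd_l/n$ for all $l$;
- every $I_l$ has logit length at most $C$, and at most $4$ if $d_l\ge C$.

In Steps 3, 4 and 6 we work on this event. Given the knots, the other $U_i$ in each $I_l$ are i.i.d. uniform. Also $q$ varies by a bounded factor on each $I_l$, so

$$m(J)/(Cn)\le|F(J)|\le Cm(J)/n\tag{2}$$

for every dyadic $J$. The parent of a cell is not crowded. Hence $\nu(J)\le2\lambda m(J)\le Cn|F(J)|$ for every cell, and $\|\hat\rho\|_\infty\le C$.

If $d_l\ge C$, then $\nu(J)$ is conditionally binomial with mean at most $\kappa m(J)$. Markov's inequality for $e^{\nu(J)}$, with $\lambda-(e-1)\kappa\ge1$, gives

$$\Pr(J\text{ is crowded}\mid\text{knots})\le Ce^{-m(J)}.\tag{3}$$

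In the other blocks $m(J)$ is bounded, so (3) holds after enlarging the constant. At most $2\sqrt n$ dyadic intervals have $m(J)>\sqrt n$. By (2) and (3),

$$\max_{\text{cells}}|F(J)|\to0\quad\text{in probability}.\tag{4}$$

**Step 3: the stopped martingale.** Call $J$ active if neither it nor any of its ancestors is crowded. Let $J',J''$ be its halves and put $\pi_J=|F(J')|/|F(J)|$. For $g\in H$, let $\gamma_J$ be the average of $g$ over $F(J')$ minus its average over $F(J'')$. Telescoping down to the cells gives

$$n'\langle\tilde\rho-\bar\rho,g\rangle=\sum_{J\text{ active}}\{\nu(J')-\pi_J\nu(J)\}\gamma_J .$$

Only finitely many generations contribute, because every nonempty interval with $m(J)<1/\lambda$ is crowded.

Reveal the counts one generation at a time, as in the dyadic scheme of Komlós, Major and Tusnády (1975). Given the counts down to the generation of $J$, we know whether $J$ is active, and the $\nu(J')$ are independent Binomial$(\nu(J),\pi_J)$ variables. By Hoeffding's lemma, the term for an active $J$ has conditional log moment generating function at most $t^2\nu(J)\gamma_J^2/8$.

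For active $J$ we have $\nu(J)\le\lambda m(J)\le Cn|F(J)|$. Also $\pi_J(1-\pi_J)\ge c$ by (2). Bessel's inequality for the Haar functions of these splits gives

$$\sum_J|F(J)|\,\pi_J(1-\pi_J)\gamma_J^2\le\|g\|^2 .$$

Iterating over the generations yields

$$E\big[\exp\{\sqrt n\langle\tilde\rho-\bar\rho,g\rangle\}\mid\text{knots}\big]\le\exp(C\|g\|^2).$$

So $\sqrt n(\tilde\rho-\bar\rho)$ satisfies C.1 by Lemma 1 b).

**Step 4: the smoothing error.** For a dyadic $J$ with $I=F(J)$, put

$$\mathrm{osc}(J)=\frac1{|I|}\int_I\int_I\{\ell(u)-\ell(u')\}^2du\,du' .$$

On a cell, $\hat\rho-\tilde\rho=\tilde\rho\,(q/q_I-1)$, where $q_I$ is the average of $q$ over $I$. Since $\tilde\rho\le C$ and $q$ varies by a bounded factor, $\int_I(\hat\rho-\tilde\rho)^2\le C\,\mathrm{osc}(J)$.

Fix $i\in\mathbb Z$ and put $h=2^i/n$. The dyadic intervals with $2^i\le m(J)<2^{i+1}$, taken over all blocks, are disjoint. By (2), their images have lengths between $h/C$ and $Ch$. Summing over them,

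$$\sum\mathrm{osc}(J)\le\frac Ch\int_0^{Ch}\int_{\Omega_t}\{\ell(u+t)-\ell(u)\}^2du\,dt,$$

where $\Omega_t$ is the set of $u$ such that $u$ and $u+t$ lie in the same image. The integrand is bounded on $\Omega_t$, and $\Omega_t\setminus[t,1-2t]$ has measure at most $3t$. By Assumption 1 ii), the inner integral is at most $Ct$. The sum is thus at most $Ch$, and (3) gives

$$E\big[\|\hat\rho-\tilde\rho\|^2\mid\text{knots}\big]\le C\sum_{i\in\mathbb Z}e^{-2^i}\frac{2^i}n\le\frac Cn.\tag{5}$$

So $\sqrt n(\hat\rho-\tilde\rho)$ satisfies C.1 by Lemma 1 a).

**Step 5: the block masses.** Here we do not condition. With $\xi_l=(Y_l-d_l)/\sqrt{d_l}$,

$$\bar\rho=\frac{S_N}{n'}\sum_l\frac{d_l-1}{Y_l}1_{I_l},\qquad\frac{d_l-1}{Y_l}=1-\frac{\xi_l}{\sqrt{d_l}}+\frac{\xi_l^2-1}{Y_l}.$$

Note that $\max_ld_l/Y_l=O_p(1)$. We make four changes in $\sqrt n(\bar\rho-1)$, each of norm $O_p(1)$.

- Replace $S_N/n'=1+O_p(n^{-1/2})$ by $1$.
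- Discard the complement of $\bigcup I_l$, whose length is $O_p(1/n)$.
- Drop the terms $(\xi_l^2-1)/Y_l$. Their squared norm is $(n/S_N)\sum_l(\xi_l^2-1)^2/Y_l=O_p(1)$.
- Replace $I_l$ by $I_l^0$ in what remains. The end ranks satisfy $\min(r,N-r)\le2d_l$, so $E|I_l\triangle I_l^0|\le C\sqrt{d_l}/n$. By the triangle and Cauchy–Schwarz inequalities, the expected norm of this change is at most $C\sum_ld_l^{-1/4}=O(1)$.

We are left with $-\sqrt{n/N}\sum_l\xi_le_l$, where the $e_l=\sqrt{N/d_l}\,1_{I_l^0}$ are orthonormal. Lemma 1 c) applies. Together, Steps 3 to 5 prove C.1 for $Z_n$.

**Step 6: linearity.** Fix $g\in H$, and put $V_n=\sum_{\text{cells}}\int_{F(J)}(g-g_{F(J)})^2$, where $g_{F(J)}$ is the average over $F(J)$. By (4) and approximation by continuous functions, $V_n=o_p(1)$. The function $\hat\rho-\tilde\rho$ integrates to zero over the image of each cell. Hence (5) gives

$$|\langle\hat\rho-\tilde\rho,g\rangle|\le\|\hat\rho-\tilde\rho\|\,V_n^{1/2}=o_p(n^{-1/2}).$$

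Given the knots, the cells and their counts, the $U_i$ in each $F(J)$ are i.i.d. uniform, because the cell counts determine every stopping decision. The average of $g(U_i)$ over the $n'$ observations that are not knots therefore has conditional mean $\langle\tilde\rho,g\rangle$. Its conditional variance is at most $CV_n/n$.

It remains to restore the knots. The density of $U_{(r)}$ is at most $Cn/\sqrt{\min(r,N-r)}$. By the Cauchy–Schwarz inequality and summation over the geometric ranks,

$$n^{-1/2}E\sum_{\text{knots}}|g(U_{(r)})|\le C\|g\| .$$

The left side tends to zero for bounded $g$, hence for all $g\in H$. This proves (1), which implies C.2. Parts i) and ii) follow from Theorem 1, (1) and C.1.

**Step 7: part iii).** Define $R:H\to H_0$ by $Rz=\hat\rho^{1/2}z-\hat\rho\int\hat\rho^{1/2}z$. Then $\|R^*g\|^2$ is the variance of $g$ under $\hat\rho$, so $\|R\|^2\le\|\hat\rho\|_\infty$. Given the data, $B\circ\hat F$ is the image of white noise under $A_FR$.

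By Anderson's inequality, this image is a Gaussian element of $\mathbb B$, and the part generated by $A_F(I-\Pi_K)R$ has conditional expected norm at most $\|R\|w(T_K)$. By (1), $\int\hat\rho h\to\int h$ in probability for bounded $h$, and then for all integrable $h$. The covariance of the first $K$ coordinates thus converges to the identity. Letting $K\to\infty$ completes the proof. ■

**Distance to the empirical distribution function.** Suppose that $\nu(J)\ge2k$. Then the ranks of its block lie in $[k,N-k]$. The interval $J$ contains at least $\nu(J)/(2k)$ nonoverlapping spacings $D_i$, and the block is covered by at most $2m/k$ such spacings inside it. Hence $\nu(J)/m(J)\le4\max D_i/\min D_i\le\hat\lambda$, with extremes taken over the block. So $J$ is not crowded. Every cell therefore has fewer than $2k$ observations, which gives the bound $O(n^{-2/3})$.

### A.3 Proof of Theorem 3

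**a) implies b).** Put $\Delta=(\hat Q-Q)/q$ and $Z_n=\sqrt n\Delta'$, so that

$$\Delta'=\hat Q'/q-1-\ell'\Delta.\tag{6}$$

We show that $\Delta$ vanishes at $0$ and $1$, and that $Z_n$ satisfies C.1 and C.2. It then follows that

$$\sqrt n(\hat Q-Q)=A_QZ_n,\qquad\sqrt n(\hat\alpha-\alpha)=A_\alpha Z_n,\qquad\sqrt n(\hat L-L)=\frac\mu{\hat\alpha(1)}A_LZ_n .$$

The last identity is for finite variance, in which case $z\mapsto A_\alpha z(1)$ is bounded and $\hat\alpha(1)\to\mu$ in probability. Theorem 1 then gives all three limits.

Let $r_0<r_1<\cdots$ be the selected ranks. Put $d_l=r_l-r_{l-1}$ and $p_l=U_{(r_l)}-U_{(r_{l-1})}=Y_l/S_N$. On $[1/N,n/N]$, let $u+\delta(u)$ interpolate the points $(r_l/N,U_{(r_l)})$. Set $\delta'=0$ elsewhere.

For $u$ in piece $l$, write $s=Nv(u)$. Then $d_l$ is of exact order $s^{1/3}$. The moments of beta variables give, in the $L^8$ norm of the probability space,

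$$\|\delta(u)\|_8\le Cvs^{-1/2},\qquad\|\delta'(u)\|_8\le Cs^{-1/6},\qquad\|p_l\|_8\le Cvs^{-2/3}.\tag{7}$$

**Step 1: the main term.** On piece $l$,

$$\delta'=\frac N{S_N}\Big\{\frac{Y_l-d_l}{d_l}-\frac{S_N-N}N\Big\}.$$

The $j$th piece from either end has $d_l$ of order $\sqrt j$, so $\sum_ld_l^{-3}=O(1)$. By Lemma 1 a) and c), $\sqrt n\delta'$ satisfies C.1.

For $g\in H_0$, let $g_n$ be its average on each piece, and zero outside the pieces. Then $g_n\to g$ in $H$. Up to a factor $1+o_p(1)$ and a term $o_p(1)$, $\sqrt n\langle\delta',g\rangle$ equals $N^{-1/2}\sum_i(S_i-S_{i-1}-1)g_{n,i}$, where $g_{n,i}$ is the value of $g_n$ on $((i-1)/N,i/N)$. The variance of this sum tends to $\|g\|^2$. Its largest coefficient tends to zero by uniform integrability of $g_n^2$. Lindeberg's theorem gives the limit $N(0,\|g\|^2)$.

Put $R=\Delta'-\delta'$. It now suffices to show that $\sqrt n\|R\|=O_p(1)$, and that $\sqrt nR\to0$ in probability in $L^2$ of each compact subinterval. Together these give $\sqrt n\langle R,g\rangle=o_p(1)$ for each $g\in H$. On piece $l$, (6) gives

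$$R=(1+\delta')(\bar q_l/q-1)-\ell'\Delta,\tag{8}$$

where $\bar q_l$ is the average of $q$ over $[U_{(r_{l-1})},U_{(r_l)}]$. By continuity, $\bar q_l=q(u_1)$ and $\hat Q(u)=Q(u_2)$ for points $u_1,u_2$ of that interval. Both are within $p_l$ of $u+\delta(u)$.

**Step 2: the tails.** Choose $v_0$ such that Assumption 2 i) holds for $v\le2v_0$, and consider $1/N\le v\le v_0$. With probability at least $1-\varepsilon$, the ratios $U_{(r)}/(r/N)$ and $(1-U_{(r)})/(1-r/N)$ lie in $[1/C,C]$ for all $r$, and all the points $u_1,u_2$ satisfy $v\le2v_0$. On this event Taylor's formula gives

$$\frac{q(u_1)}{q(u)}-1=\ell'(u)(u_1-u)+O\Big(\frac{(u_1-u)^2}{v^2}\Big),\qquad\Delta(u)=u_2-u+O\Big(\frac{(u_2-u)^2}v\Big).$$

The two terms $\ell'\delta$ in (8) cancel. Since $p_l\le Cv$,

$$|R|\le C\frac{|\delta\delta'|}v+C(1+|\delta'|)\Big(\frac{p_l}v+\frac{\delta^2}{v^2}\Big).$$

By (7), the right side has second moment at most $Cs^{-4/3}$. For $a\ge1$, the expectation on this event of $n\int R^2$ over $a/N\le v\le v_0$ is therefore at most $C\int_a^\infty s^{-4/3}ds=Ca^{-1/3}$. This proves both claims in this region.

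**Step 3: the center.** On $v\ge v_0$, (7) and a union bound over the $O(n^{2/3})$ pieces give $\sup|\delta'|=o_p(1)$. Hence $\max p_l=O_p(n^{-2/3})$ there. Also $\sup|\delta|=O_p(n^{-1/2})$. By continuity of $q$, $\Delta=\delta+o_p(n^{-1/2})$ uniformly.

We claim that $\sqrt n(\bar q_l-q-q'\delta)\to0$ in $L^2$ of this region, in probability. The expression is linear in $q'$. On the event $\sup(|\delta|+p_l)\le K/\sqrt n$, its absolute value is at most

$$\sqrt n\int_{|u'-u|\le K/\sqrt n}|q'(u')|\,du'+K|q'(u)| .$$

It is thus an operator of norm at most $3K$, acting on $q'$ in $L^2$ of a slightly larger interval. It tends to zero uniformly when $q'$ is continuous. The claim follows by density. By (8), $\sqrt nR=\delta'\,\ell'\sqrt n\,\delta+o_p(1)=o_p(1)$ in $L^2$ of this region.

**Step 4: the two end intervals.** By (6), $|R|\le1+\hat Q'/q+M|\Delta|/v$ there. On $(0,1/N)$, put $t=Nu$ and $\sigma=q(1/N)/N$. Since $|\ell'|\le M/u$, the variables $|X_{(1)}-Q(1/N)|/\sigma$, $D/\sigma$ and $\sigma/D$ are $O_p(1)$.

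Under the first alternative in Assumption 2 iii), there is $a\in(1/2,1)$ such that $q(u')\le(u/u')^aq(u)$ for small $u\le u'$. Then $\sigma$ and $\int_u^{1/N}q$ are both at most $Ct^{a-1}uq(u)$. Therefore

$$\hat Q'/q+|\Delta|/u\le O_p(1)\,(1+|\log t|)\,t^{a-1},$$

which is square integrable in $t$.

Under the second alternative, $Q(u)\le Cuq(u)$, so $X_{(1)}/D=O_p(1)$. For $t\le t_0=\exp(-X_{(1)}/D)$ we have $\hat Q=0$ and $|\Delta|/u\le C$. For $t_0\le t\le1$, both $\hat Q'/q$ and $|\Delta|/u$ are uniformly $O_p(1)$, since $1/t_0=O_p(1)$.

In both cases $\Delta(0+)=0$ and $n\int_0^{1/N}R^2=O_p(1)$. By Assumption 2 ii), the right end is treated as in the first alternative, without the logarithmic term. This completes the proof of b) and of the two further limits.

**b) implies c).** Take $\tilde\alpha_n=\hat\alpha$, which is scale equivariant.

**c) implies a).** Suppose that $\alpha\notin A_\alpha(H_0)$. By the Riesz representation theorem, no bound $|\int\phi\alpha|\le C\|A_\alpha^*\phi\|$ can hold for all $\phi\in C_c^\infty(0,1)$. So there are test functions with $\int\phi_k\alpha\ge1$ and $\operatorname{Var}\int\phi_k\Gamma_\alpha\le4^{-k}$. Choose a positive continuous weight $\chi$ with $E\int|\Gamma_\alpha|\chi<\infty$, and put

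$$\mathbb B=\Big\{y\in L^1(\chi):\int\phi_ky\to0\Big\},\qquad\|y\|_{\mathbb B}=\int|y|\chi+\sup_k\Big|\int\phi_ky\Big| .$$

This space is isometric to a closed subspace of $L^1(\chi)\times c_0$, and it contains $\Gamma_\alpha$ almost surely. It is thus admissible, and $\alpha\notin\mathbb B$.

By c), there is an $n$ such that $\Pr_\theta(\tilde\alpha_n-\theta\alpha\in\mathbb B)>2/3$ for uncountably many $\theta$. The law of the sample is continuous in $\theta$ in total variation. So two of these values, $\theta\ne\theta'$, give laws within distance $1/4$. Both events then occur for some sample, which gives $(\theta-\theta')\alpha\in\mathbb B$, a contradiction.

Hence $\alpha=A_\alpha z$ for some $z\in H_0$. This means that $1/q(u)=Q(u)^{-1}\int_0^uz$ almost everywhere. Since $Q$ is positive and locally Lipschitz on $(0,1)$, a) follows. ■

### A.4 Proof of Theorem 4

Divide $[0,1]$ into $b$ equal bins. Let $\psi_j(x)=\sin(2\pi bx)$ on bin $j$, and zero elsewhere. For $y\in\mathbb R^b$, put $\psi_y=\sum_jy_j\psi_j$.

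At stage $k\ge1$ we first choose a small $\theta_k$, as specified below, with $\theta_k\to0$. We then choose a large $b_k$. Put $n_k=\lceil\theta_kb_k\rceil$ in part i), $n_k=\lceil\theta_kb_k\log b_k\rceil$ in part ii), and $r_k=4^k/\sqrt{n_k}$. The hypothesis on $\omega$ allows $b_k$ to be arbitrarily large with

$$r_k\le2^{-k-3}\min\{1,\omega(1/b_k)\},\qquad r_k\log n_k\to0 .$$

By concavity of $\omega$, $f=1+\sum_kr_k\psi_{\sigma^k}$ belongs to $\mathcal F_\omega$ for all sign vectors $\sigma^k$. Give the signs independent uniform priors. To prove failure, it suffices to bound the normalized error below by a diverging sequence, with joint probability at least $c$ at infinitely many stages. The reverse Fatou lemma then gives a fixed $f$ with this property.

Our classes have the form $\mathcal G=\bigcup_k\mathcal G_k$, with $\mathcal G_k$ compact and finite dimensional, and $\sum_kE\|G_P\|_{\mathcal G_k}<\infty$. Such a class is pregaussian. Indeed, $\mathcal G\cup\{0\}$ is compact, and a linear version of $G_P$ is continuous on it because $\|G_P\|_{\mathcal G_k}\to0$ almost surely.

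Below we omit the index $k$ and write $f_0=f-r\psi_\sigma$.

**Part i).** Let

$$V=\{y:\|y\|_1\le n,\ \|y\|_2^2\le2n,\ \|y\|_\infty\le\log n\},\qquad\mathcal G_k=\{2^{-k}\psi_\sigma\}\cup\{kn^{-1/2}\psi_y:y\in V\}.$$

We have $\operatorname{Var}_P\psi_y\le\|y\|_2^2/b$. Apply the Sudakov–Fernique inequality and split each standard normal $\zeta$ at a level $\tau$. The expected supremum of $|G_P|$ over the second set is then at most

$$k\Big[\tau\sqrt{n/b}+\{2E(|\zeta|-\tau)_+^2\}^{1/2}\Big].$$

Choose $\tau$, and then $\theta_k$, to make this at most $2^{-k}$.

Let $\nu_j$ be the bin counts. We have $E(\sum\nu_j^2-n)\le2n^2/b=o(n)$, and $\max\nu_j\le\log n$ with probability tending to one by the binomial tail bound. Hence $\Pr(\nu\in V)\to1$.

Condition on the data, the other stages and any randomization. The $\sigma_j$ are then independent, and Bayes' formula shows that their means satisfy $|\bar\sigma_j|\le2r\nu_j$. When $\nu\in V$, we thus have $\bar\sigma/(2r)\in V$ and, for large $k$, $\max|\bar\sigma_j|\le1/3$.

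The variable $\tilde P_n\psi_{\sigma-\bar\sigma}=\sum_j(\sigma_j-\bar\sigma_j)\tilde P_n\psi_j$ is conditionally centered. Its fourth moment is at most $C$ times its squared variance. By Hölder's inequality, it is nonpositive with conditional probability at least $1/(4C)$. On the other hand,

$$P\psi_{\sigma-\bar\sigma}=\int f_0\psi_{\sigma-\bar\sigma}+\frac r{2b}\sum_j(1-\sigma_j\bar\sigma_j).$$

The second term is at least $r/3$. The first is conditionally centered, with variance $O(1/b)=o(r^2)$. So, with probability bounded away from zero,

$$r/4\le(P-\tilde P_n)(\psi_\sigma-\psi_{\bar\sigma})\le(2^k+2r\sqrt n/k)\,\|\tilde P_n-P\|_{\mathcal G}.$$

Since $r\sqrt n=4^k$, this gives $\sqrt n\|\tilde P_n-P\|_{\mathcal G}\ge k/12$.

**Part ii).** Write $Kg(x)=\int g(y)K_n(x,dy)$, so that $|Kg|\le C\sup|g|$. Put $t_k=\sum_j\int\psi_jK\psi_j$.

Suppose first that $t_k\le1/4$ infinitely often. At these stages, the bounded variable $\int\psi_\sigma K\psi_\sigma$ has prior mean $t_k$. It is therefore at most $1/3$ with probability at least $c$. The bias of $\tilde P_n\psi_\sigma$ is

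$$\int f_0(K\psi_\sigma-\psi_\sigma)+r\Big(\int\psi_\sigma K\psi_\sigma-\frac12\Big).$$

The first term is odd in $\sigma$ and the second is even. So the bias is at most $-r/6$ with probability at least $c/2$. The standard deviation is at most $C/\sqrt n=o(r)$. With $\mathcal G_k=\{2^{-k}\psi_\sigma\}$, the normalized error exceeds $2^k/7$ with probability bounded away from zero.

Otherwise $t_k>1/4$ for all large $k$. Take $f=1$ and $\mathcal G_k=\{2^{-k}(b/\log b)^{1/2}\psi_j:j\le b\}$, for which $E\|G_P\|_{\mathcal G_k}\le C2^{-k}$. Let $A_j$ be the part of bin $j$ where $|K\psi_j|\ge1/8$. Since $t_k>1/4$ and $|K\psi_j|\le C$, at least $cb$ bins have $|A_j|\ge c/b$. Here $c$ depends only on the bound on total variation.

Attach independent random signs $\epsilon_i$ to the observations, and put $h=\lceil4^k\sqrt\theta\log b\rceil$. Call bin $j$ special if it holds exactly $h$ observations, all in $A_j$, and their values $\epsilon_iK\psi_j(X_i)$ have a common sign. With a Poisson$(n)$ sample size, each of the $cb$ bins is special independently, with probability at least

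$$e^{-n/b}\Big(\frac{cn}{2bh}\Big)^h\ge b^{-1/2}.$$

The last inequality holds for $b$ large if $\theta_k$ is chosen with $\theta+4^k\sqrt\theta\log\{2\cdot4^k/(c\sqrt\theta)\}<1/4$. Returning to a fixed sample size costs a factor $O(\sqrt n)$. So no bin is special with probability at most $C\sqrt n\,e^{-c\sqrt b}\to0$.

Reversing the signs in the first special bin preserves the joint law and the set of special bins. It reverses that bin's contribution to $\sum_i\epsilon_iK\psi_j(X_i)$ and leaves the rest unchanged. Hence $\max_j|\sum_i\epsilon_iK\psi_j(X_i)|\ge h/8$ with probability at least $1/2-o(1)$. On this event,

$$n^{-1/2}\sup_{g\in\mathcal G_k}\Big|\sum_i\epsilon_iKg(X_i)\Big|\ge2^k/9 .$$

Given the signs, this sum is a difference of two sums of at most $n$ i.i.d. vectors. For partial sums $\Sigma_j$ of i.i.d. vectors in a normed space, Montgomery-Smith (1993) proves that

$$\Pr(\|\Sigma_j\|>t)\le3\Pr(\|\Sigma_n\|>t/10)\qquad(j\le n).$$

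Since $Pg=0$ on $\mathcal G_k$, we obtain $\Pr(\sqrt n\|\tilde P_n-P\|_{\mathcal G}>2^k/200)\ge1/12-o(1)$. The smoother therefore fails in this case too. ■
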